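# A SHARP DISCOUNTING THRESHOLD FOR OVERTAKING OPTIMALITY IN RANDOM DECISION TREES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Schochetman and Smith proved that a finite action, infinite horizon problem has an overtaking optimal solution if its discounted period costs tend to zero and its states are reachable in bounded time. We determine what happens in a random problem with no reachability at all. The state is the whole decision history, and there are $b\ge2$ decisions in each period. The cost vectors at different states are independent, identically distributed, bounded, non-negative and known in advance. We assume that the expected number of decisions at a state having the least possible cost is less than one, as it is for atomless costs. Period $j$ is discounted by $j^{-\gamma}$, with $0\le\gamma\le1$, so that all total costs diverge. For every such cost distribution, there is a sharp threshold at $\gamma=1/3$. If $\gamma>1/3$, then almost surely overtaking optima exist and coincide with the weakly overtaking optima. For atomless costs there is exactly one, and the finite horizon optima converge to it. If $\gamma\le1/3$, then almost surely *no* solution is overtaking optimal, while *most* solutions, in the sense of Baire category, are weakly overtaking optimal.

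## 1. Introduction

When every strategy has infinite total cost, one must decide what "optimal" is to mean. Schochetman and Smith (2005) judge a criterion by its selectivity: it is *overselective* if it accepts no strategy, and *underselective* if it accepts most of them. Their main theorem gives conditions under which the overtaking criterion of von Weizsäcker (1965) and Gale (1967) is not overselective. If the decision sets are finite, the discounted period costs tend to zero, and any state can be steered onto any feasible trajectory in bounded time, then an overtaking optimum exists. For bounded costs, any discount weights tending to zero will therefore do, however slowly they decrease. Reachability also underlies the existence theorems for average optima of Schochetman and Smith (1998) and Wachs, Schochetman and Smith (2011).

Reachability is lost when costs depend on the entire history of decisions. The states then form a tree, and two strategies which have separated never meet again. Every strategy is efficient, so efficiency no longer helps. Nor is there a worst-case existence theorem for non-summable discount weights, since the first decision may select one of two cost streams which take turns being far cheaper. This leaves the question of whether the overtaking criteria work for a *typical* problem without reachability.

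We answer this question for the tree with random costs, a model familiar from optimal search (Karp and Pearl (1983)), under the hyperbolic discount weights $j^{-\gamma}$, $0\le\gamma\le1$ (see Loewenstein and Prelec (1992)). The cost vectors at the states are bounded, independent and identically distributed, and satisfy the non-degeneracy condition (A) of section 2. They are drawn once and revealed, so each realization is a deterministic problem. We prove that the following hold almost surely (Theorem 5.5).

- If $\gamma>1/3$, overtaking optima exist, and they are exactly the weakly overtaking optima. Their $N$-period costs exceed the optimal $N$-period cost by amounts tending to zero. For atomless costs, the optimum is unique and is the limit of the finite horizon optima.
- If $\gamma\le1/3$, there is no overtaking optimum, and the weakly overtaking optima contain a dense $G_\delta$ set. In particular, every finite sequence of decisions, however bad, begins a weakly overtaking optimum.

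Thus, above the threshold the two criteria agree and need no reachability. At the threshold and below it, one is overselective and the other is underselective. The threshold depends on neither the number of decisions nor the cost distribution.

The exponent comes from the theory of branching random walks. Jaffuel (2012) showed that the best infinite paths in the undiscounted tree trail the optimal linear growth of cost by an amount of order $n^{1/3}$. We use the existence half of his theorem. For branching processes whose variance decreases over a finite horizon $T$, Fang and Zeitouni (2012), Maillard and Zeitouni (2016) and Mallein (2015) found a correction of order $T^{1/3}$ to the extreme position. Formally inserting the standard deviation $t^{-\gamma}$ in the formula of Maillard and Zeitouni gives $\int t^{-\gamma-2/3}dt$, which suggests our threshold. From this work we also borrow the summation by parts in (4.2), which turns decreasing variance into an area penalty.

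Those three papers concern the optimal value at one horizon. Overtaking optimality requires a single path to compete with uncountably many others, at all large horizons and with vanishing error. Our main tool for this is a comparison of probabilities. To exclude some behavior of an optimal path, we modify the costs along it so as to produce a much more probable uniquely optimal path, of which there can be at most one. No asymptotic formula for the optimal value is needed, and the method also settles the critical case $\gamma=1/3$.

In section 2, we formulate the problem and collect the probabilistic facts we need. In section 3, we recall the criteria and give a deterministic existence theorem which assumes no reachability (Theorem 3.1). Section 4 treats $\gamma>1/3$. Section 5 treats $\gamma\le1/3$ and ends with the full statement of the result.

## 2. Problem Formulation

In general, a problem consists of a non-empty compact metric space $X$ of strategies, continuous period costs $c_j:X\to\mathbb R$, and discount weights $w_1\ge w_2\ge\dots>0$. This includes the model of Schochetman and Smith (2005). We write

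$$C_N(x)=\sum_{j=1}^Nw_jc_j(x),\qquad C_N^*=\min_{x\in X}C_N(x),\qquad \Delta_j=w_j-w_{j+1}.$$

The *random tree problem* is the following special case. Fix $b\ge2$ and $0\le\gamma\le1$, and let $w_j=j^{-\gamma}$. Let $X=\{1,\dots,b\}^{\mathbb N}$, with the product topology. A *node*, or state, is a finite word $v$, whose length is its *depth* $|v|$. A strategy $x$ passes through the nodes $x|n=(x_1,\dots,x_n)$.

To each node $v$, attach an independent copy $(c(v1),\dots,c(vb))$ of a bounded, non-negative random vector, and set $c_j(x)=c(x|j)$. The coordinates of this vector may be dependent and may have different laws. The *data below* $v$ are the vectors attached to $v$ and its descendants. Let $c_{\min}$ be the least of the essential infima of the coordinates. We assume throughout that

$$\sum_{i=1}^bP\big(c(vi)=c_{\min}\big)<1.\tag{A}$$

This holds in particular if the costs are *atomless*, i.e., no coordinate has an atom.

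Relabeling the decisions at each node by an independent uniform permutation changes none of our assertions. We may therefore assume that the cost vector is exchangeable. All the $c(v)$ then have the law of one random variable $c$, and the law of the problem is invariant under automorphisms of the tree.

The next normalization, and the formula (2.1) which follows it, are standard (see Shi (2015)).

**2.1 Lemma.** *There exist $\theta>0$ and $\bar c>c_{\min}$ such that $\xi=\theta(c-\bar c)$ satisfies $bEe^{-\xi}=1$ and $E[\xi e^{-\xi}]=0$.*

*Proof.* Let $\psi(t)=\ln\big(bEe^{-t(c-c_{\min})}\big)$. The ratio $\psi(t)/t$ tends to $\infty$ as $t\downarrow0$ and to $0$ as $t\to\infty$. By (A), it is negative for large $t$. It therefore has a negative minimum at some $\theta$, where $\psi'(\theta)=\psi(\theta)/\theta$. Take $\bar c=c_{\min}-\psi(\theta)/\theta$. $\square$

Replacing each $c(v)$ by $\xi(v)=\theta(c(v)-\bar c)$ multiplies every difference $C_N(x)-C_N(y)$ by $\theta$. Except in Remark 3.2, we make this replacement in the tree problem from now on. Fix $D$ with $|\xi|\le D$.

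The measure $Q(dz)=be^{-z}P(\xi\in dz)$ is a probability law with mean zero. Its variance is positive by (A). We also write $Q$ for the law of independent variables with this distribution. If $\xi_1,\dots,\xi_n$ are the costs along a fixed path in the tree, then for every measurable $f\ge0$,

$$b^nE f(\xi_1,\dots,\xi_n)=E_Q\big[e^{\xi_1+\dots+\xi_n}f(\xi_1,\dots,\xi_n)\big].\tag{2.1}$$

Let $S_n(x)=\sum_{j\le n}\xi(x|j)$. For $v=x|n$, we write $S(v)=S_n(x)$ and $C(v)=C_n(x)$. Summation by parts gives

$$C_n(x)=\sum_{j<n}\Delta_jS_j(x)+w_nS_n(x),\tag{2.2}$$

where the coefficients are non-negative and sum to one.

**2.2 Lemma.**
*(i) For $h\ge0$, we have $P(\inf_vS(v)<-h)\le e^{-h}$.*

*(ii) There is a constant $A_0$ such that, almost surely, through every node there passes a strategy $x$ with $\sup_n\,(S_n(x)-A_0n^{1/3})<\infty$.*

*Proof.* For (i), apply the maximal inequality to the non-negative martingale $\sum_{|v|=n}e^{-S(v)}$, which has mean one.

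For (ii), we use the theorem of Jaffuel (2012; Theorem 1.2 of the arXiv version). Under the normalization of Lemma 2.1, let $\sigma^2$ be the variance of $Q$ and let $A_0>\frac32(3\pi^2\sigma^2)^{1/3}$. The theorem states that, with positive probability, some $x$ satisfies $S_n(x)\le A_0n^{1/3}$ for all $n\ge1$. Apply this independently below the $b^m$ descendants of a given node which lie $m$ levels deeper, and let $m\to\infty$. $\square$

The next lemma is the argument of Dekking and Host (1991), adapted to decreasing weights.

**2.3 Lemma.** *Let $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, with finitely many terms non-zero. Let $\Phi(v)$ be the minimum of $\sum_j\lambda_j\xi(x|j)$ over the strategies through $v$. If $u,v$ are distinct nodes of depth $n$, then $E|\Phi(u)-\Phi(v)|\le2D(n+2)$.*

*Proof.* Adding $D$ to all costs, we may assume that they lie in $[0,2D]$. For any node $o$, let $M_o$ be the least cost of a path descending from $o$, when its successive steps have the weights $\lambda_{n+1},\lambda_{n+2},\dots$. All the $M_o$ have the same law. Since the weights decrease,

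$$M_u\le2D+\min(M_{u1},M_{u2})=2D+\tfrac12(M_{u1}+M_{u2})-\tfrac12|M_{u1}-M_{u2}|.$$

Hence $E|M_u-M_v|=E|M_{u1}-M_{u2}|\le4D$. The first $n$ steps contribute at most $2Dn$ to $|\Phi(u)-\Phi(v)|$. $\square$

**2.4 Lemma.** *There are constants $M\ge1$ and $m_0$ with the following property. Let $m\ge m_0$, let $\lambda_1,\dots,\lambda_m\in[1,2]$, and put $T_i=\sum_{j\le i}\lambda_j\xi_j$. Then:*

*(i) $Q(T_m\in I)\le M(|I|+1)/\sqrt m$, for every interval $I$;*

*(ii) $Q\big(|T_m-d|\le M,\ \max_i|T_i|\le\sqrt m\ln m\big)\ge1/m$, whenever $|d|\le\sqrt m$.*

*Proof.* By the Berry–Esseen theorem, the distribution function of $T_m$ is uniformly within $O(m^{-1/2})$ of that of a centered normal law with variance of order $m$. This gives (i). For a large enough $M$, and then all large $m$, it also gives $Q(|T_m-d|\le M)\ge m^{-1/2}$. By the maximal form of Hoeffding's inequality, the condition on $\max_i|T_i|$ fails with probability at most $2\exp(-\ln^2m/(8D^2))$. This proves (ii). $\square$

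## 3. Optimality Criteria

We use the definitions and notation of Schochetman and Smith (2005). A strategy $x$ is *overtaking optimal* if

$$\liminf_N\,[C_N(y)-C_N(x)]\ge0,\qquad\forall y\in X.$$

It is *weakly overtaking optimal* if the same holds with $\limsup$ in place of $\liminf$. These strategies form the sets $X^o\subseteq X^w$.

A strategy is *strongly optimal* if it has finite and least total cost, *average optimal* if it has finite and least $\limsup_NC_N/N$, and *efficient* if it reaches each of its states at least cost. The corresponding sets are $X^s$, $X^a$ and $X^e$.

Our first theorem applies to the general problem. In the spirit of the value-loss method of Gale (1967) and Brock (1970), it replaces the divergent total cost by a convergent series. Here the terms of the series are cumulative undiscounted regrets.

**3.1 Theorem.** *Suppose $w_j\to0$. Let $\beta_n$ be numbers such that $R_n(x)=\sum_{j\le n}c_j(x)-\beta_n$ is bounded below, uniformly in $n$ and $x$. Put*

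$$J(x)=\sum_{j\ge1}\Delta_jR_j(x),$$

*and suppose that $J^*=\inf_XJ<\infty$. Let $X^*$ be the set of minimizers of $J$.*

*(i) We have $\emptyset\ne X^*\subseteq X^w$, and $\liminf_nw_nR_n(x)=0$ for each $x\in X^*$.*

*(ii) Suppose also that $w_nR_n(x)\to0$ for each $x\in X^*$. Then $X^o=X^w=X^*$, and $C_N(x)-C_N^*\to0$ for each $x\in X^*$. Moreover, if $x^N$ minimizes $C_N$, then every limit point of $(x^N)$ lies in $X^*$.*

*Proof.* Adding a constant, we may assume that $R_n\ge0$. Then $J$ is lower semi-continuous, so $X^*\neq\emptyset$. By summation by parts,

$$\hat C_N(x)=\sum_{j<N}\Delta_jR_j(x)+w_NR_N(x)$$

differs from $C_N(x)$ by a number independent of $x$. Clearly $\liminf_N\hat C_N(y)\ge J(y)$ for every $y$.

Let $x\in X^*$. Since $\sum_{j\ge N}\Delta_j=w_N$, some $n\ge N$ satisfies

$$w_nR_n(x)\le w_NR_n(x)\le\sum_{j\ge N}\Delta_jR_j(x).$$

The right side tends to zero. Hence $\liminf_n w_nR_n(x)=0$, and $\hat C_n(x)\to J^*$ along a subsequence. This proves (i).

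Under the hypothesis of (ii), $\hat C_N(x)\to J^*$. Thus, for every $y$,

$$\liminf_N\,[C_N(y)-C_N(x)]\ge J(y)-J^*.$$

It follows that $x\in X^o$, and that no $y\notin X^*$ belongs to $X^w$.

Finally, suppose $x^{N_i}\to y$. Keeping any fixed number of terms of $\hat C_{N_i}(x^{N_i})$ and passing to the limit, we obtain

$$J(y)\le\liminf_i\hat C_{N_i}(x^{N_i})\le\limsup_i\hat C_{N_i}(x^{N_i})\le\lim_i\hat C_{N_i}(x)=J^*.$$

So $y\in X^*$. By compactness, $\min\hat C_N\to J^*$, and therefore $C_N(x)-C_N^*\to0$. $\square$

**3.2 Remark.** The other three criteria make no selection in the random tree problem with its original costs. By Lemma 2.2(i) and (2.2), the $N$-period cost of every strategy is at least $\bar c\sum_{j\le N}w_j$, less a finite random constant. Hence $X^s=\emptyset$ almost surely. Each state can be reached in only one way, so $X^e=X$. If $\gamma>0$, every average cost is zero, so $X^a=X$.

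Some condition like (A) is needed for a threshold to exist. If the sum in (A) exceeds one, then almost surely some strategy eventually pays only $c_{\min}$. A minimizer of $\sum_j w_j(c_j-c_{\min})$ is then overtaking optimal, whatever the value of $\gamma$.

## 4. Existence of Overtaking Optima

In this section, $1/3<\gamma\le1$. We apply Theorem 3.1 with $R_n=S_n$, which is almost surely bounded below by Lemma 2.2(i). Since $\sum_j\Delta_jj^{1/3}<\infty$, Lemma 2.2(ii) shows that a strategy with finite $J$ passes through every node.

For a node $v$ of depth $n$, define the cost-to-go

$$Z(v)=\min_{x|n=v}J(x)-C(v)=\min_{x|n=v}\sum_{j>n}\Delta_j\big(S_j(x)-S(v)\big).$$

It is finite and depends only on the data below $v$. By Lemma 2.2(i),

$$P(Z(v)<-h)\le\exp(-hn^\gamma),\qquad\forall h\ge0.\tag{4.1}$$

Theorem 3.1(i) and (2.2) give $\liminf_nC_n(x)=J^*$ for $x\in X^*$. What remains is to show that the cost of a minimizer cannot keep overshooting this value.

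**4.1 Lemma.** *Almost surely, $C_n(x)\to J^*$ for every $x\in X^*$.*

*Proof.* Fix $\epsilon>0$. For $s<t$, let $\mathcal E(s,t)$ be the event that, for some $x\in X^*$, the difference $C_j(x)-J^*$ is at most $\epsilon$ at $j=s$ and $j=t$, exceeds $\epsilon$ for all $s<j<t$, and exceeds $2\epsilon$ for some such $j$. We shall prove that

$$P(\mathcal E(s,t))=O\big(\exp(-\ln^3t)\big)$$

for all sufficiently large $s$ and all $t>s$. These bounds are summable over $(s,t)$. Since $\liminf_n C_n(x)=J^*$, the Borel–Cantelli lemma then gives $\limsup_n C_n(x)\le J^*+2\epsilon$ for all $x\in X^*$, which suffices.

The event is empty unless $t-s\ge\epsilon/(Dw_s)$, so we assume this inequality.

*Step 1: An upper bound.* Let $v_j$ be the word of $j$ ones, and let $\xi_j=\xi(v_j)$. For $s\le j\le t$, put

$$Y_j=-\epsilon-Z(v_t)-\sum_{i=j+1}^tw_i\xi_i.$$

Thus the least value of $J$ through $v_t$ equals $C(v_j)-\epsilon-Y_j$, for each such $j$.

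Let $H$ be the event that $-Dw_t\le Y_t\le0$, and that $J(x)\ge C(v_s)-\epsilon$ for every $x$ not passing through $v_s$. Both $H$ and $Y_t$ are determined by the data below $v_t$ and the data not below $v_s$. They are therefore independent of $\xi_{s+1},\dots,\xi_t$.

Put $a_j=1/w_{j+1}-1/w_j>0$. Since $\xi_j=(Y_j-Y_{j-1})/w_j$,

$$\sum_{j=s+1}^t\xi_j=\frac{Y_t}{w_t}+F,\qquad\text{where}\quad F=-\frac{Y_s}{w_{s+1}}-\sum_{s<j<t}a_jY_j.\tag{4.2}$$

Suppose $\mathcal E(s,t)$ occurs with a strategy through $v_t$. Then $H$ holds, $Y_s\ge-Dw_{s+1}$, and $Y_j>0$ for $s<j<t$. In particular, $F\le D$. Moreover, $\max_j(Y_j-Y_t)\ge\epsilon$. By symmetry among the $b^t$ nodes of depth $t$, formula (2.1), and Hoeffding's maximal inequality,

$$P(\mathcal E(s,t))\le\Lambda\, e^D\exp\Big(-\frac{\epsilon^2s^{2\gamma}}{2D^2(t-s)}\Big),\qquad\text{where}\quad\Lambda=b^sE\big[e^{Y_t/w_t};H\big].\tag{4.3}$$

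*Step 2: A bound on $\Lambda$.* Let $G$ be the event that $Y_s>0$ and $Y_j\ge-\epsilon/2$ for $s\le j\le t$. Let $G'$ be the event that $Z(v')\ge-\epsilon/4$ for every sibling $v'$ of each of $v_{s+1},\dots,v_t$. The event $G'$ is independent of $(H,Y_t,\xi_{s+1},\dots,\xi_t)$. By (4.1), it has probability at least $1/2$ for large $s$.

On $H\cap G\cap G'$, every minimizer of $J$ passes through $v_t$. Indeed, a strategy which avoids $v_s$ has

$$J\ge C(v_s)-\epsilon>C(v_s)-\epsilon-Y_s,$$

while one which passes through $v_j$ but not $v_{j+1}$, where $s\le j<t$, has

$$J\ge C(v_j)-Dw_s-\epsilon/4>C(v_j)-\epsilon-Y_j.$$

At most one node of depth $t$ carries every minimizer. By symmetry, $b^tP(H\cap G\cap G')\le1$. Applying (2.1) and (4.2) again, we obtain

$$\Lambda\le2/W,\qquad\text{where}\quad W=\inf_{-Dw_t\le Y_t\le0}E_Q[e^F;G].\tag{4.4}$$

In this expectation, $Y_t$ is a fixed number and $Y_{j-1}=Y_j-w_j\xi_j$.

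*Step 3: A lower bound on $W$.* We steer $Y$ backward from time $t$ along a shallow dip below zero. Let

$$\delta=t^{1/3}-s^{1/3},\qquad k=\max(1,\lfloor\delta\rfloor),\qquad t_i=\lfloor(s^{1/3}+i\delta/k)^3\rfloor,\quad0\le i\le k.$$

Write $m_i=t_i-t_{i-1}$ and $\omega_i=w_{t_i}$. For large $s$, we have $m_i\le7t_i^{2/3}$, and $w_j/\omega_i\in[1,2]$ in the block $t_{i-1}<j\le t_i$. If $k\ge2$, then also $m_i\ge2t_i^{2/3}$. If $k=1$, then $m_1=t-s$ is large by assumption.

Define depths and targets by

$$h_i=t^{1/3-\gamma}\min(i,\,k-i,\,\ln^2t),\qquad y_i=-h_i\quad(i\ge1),\qquad y_0=2M\omega_1.$$

For $i=k,\dots,1$ in turn, require that

$$|Y_{t_{i-1}}-y_{i-1}|\le M\omega_i,\qquad\max_{t_{i-1}\le j\le t_i}|Y_j-Y_{t_i}|\le\omega_i\sqrt{m_i}\ln m_i.\tag{4.5}$$

When block $i$ is reached, we have $|Y_{t_i}-y_i|\le(M+D)\omega_i$. Also, $|h_i-h_{i-1}|/\omega_i\le t_i^{1/3}$, and this difference vanishes if $k=1$. Hence $|Y_{t_i}-y_{i-1}|\le\omega_i\sqrt{m_i}$ for large $s$. By Lemma 2.4(ii), all the requirements hold with $Q$-probability at least $\prod_i m_i^{-1}\ge t^{-k}$.

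Suppose they hold. Then $0<Y_s\le3Mw_{s+1}$, and

$$Y_j=-h_i+O(t_i^{1/3-\gamma}\ln t_i),\qquad t_{i-1}\le j\le t_i.$$

Since $\gamma>1/3$, the event $G$ occurs when $s$ is large.

Let $\bar a_i$ be the sum of the $a_j$ over $t_{i-1}\le j<t_i$, $j\ne s$. Then $\bar a_i=O(t_i^{\gamma-1/3})$. For $i\ge2$, we also have $\bar a_i=t_i^\gamma-t_{i-1}^\gamma\ge2\gamma t_i^{\gamma-1/3}$. Substituting in (4.2), and including the probability $t^{-k}$, we find that

$$\ln W\ge\sum_{i=1}^k\bar a_ih_i-O(k\ln t).\tag{4.6}$$

*Step 4: Conclusion.* Suppose first that $k\ge\ln^2t$. For $k/2\le i\le3k/4$, we have $t_i\ge t/9$ and $h_i\ge\frac14t^{1/3-\gamma}\ln^2t$. The sum in (4.6) is thus at least a positive constant times $k\ln^2t$. So $\ln W\ge\ln^3t$ for large $s$, and the required bound follows from (4.3) and (4.4).

Suppose next that $k<\ln^2t$. Then $\ln W\ge-O(\ln^3t)$. Also $t-s\le7t^{2/3}\ln^2t$, so that $s\ge t/2$. The exponent in (4.3) is then at most a negative constant times $t^{2\gamma-2/3}/\ln^2t$. Since $\gamma>1/3$, the required bound follows again. $\square$

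**4.2 Theorem.** *In the random tree problem with $1/3<\gamma\le1$, the conclusions of Theorem 3.1(ii) hold almost surely. If the costs are atomless, then $X^*$ is almost surely a single point.*

*Proof.* By Lemma 4.1 and (2.2), $w_nS_n(x)\to0$ for every $x\in X^*$. This proves the first assertion. For the second, note that

$$Z(v)=\min_i\,\big[w_{|v|+1}\xi(vi)+Z(vi)\big].$$

Each term on the right is atomless, because $\xi(vi)$ is atomless and independent of $Z(vi)$. Hence every $Z(v)$ is atomless. For $i'\ne i$, the variable $Z(vi)$ is independent of $(\xi(vi),\xi(vi'),Z(vi'))$. So almost surely there is no tie at any node, and the minimizer is unique. $\square$

## 5. Failure of Both Overtaking Criteria

Now let $0\le\gamma\le1/3$. We show that below every node there is a continuation with which no strategy avoiding that node can keep pace.

A *test* is a probability distribution $\nu$ on finitely many horizons. Put $\pi_j=\nu([j,\infty))$ and $\lambda_j=w_j\pi_j$, and define

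$$\Phi(x)=\sum_N\nu(N)C_N(x)=\sum_j\lambda_j\xi(x|j).$$

Let $\Phi(v)$ be the minimum of $\Phi$ over the strategies through $v$, as in Lemma 2.3. Let $y=y_\nu(v)$ be the lexicographically first strategy attaining it. This strategy depends only on the data below $v$.

For distinct nodes $u,v$ of the same depth, let $B_\nu(u,v)$ be the event that some strategy $z$ through $u$ satisfies

$$C_N(z)\le C_N(y)+1,\qquad\forall N\in\operatorname{supp}\nu.$$

Call a sequence of tests *separating* if the least points of their supports tend to infinity, and $P(B_\nu(u,v))\to0$ along the sequence for each such pair $u,v$.

**5.1 Lemma.** *If there is a separating sequence of tests, then almost surely $X^o=\emptyset$ and $X^w$ contains a dense $G_\delta$ subset of $X$.*

*Proof.* Almost surely, every node $v$ has a test $\nu$, supported beyond $|v|$, for which none of the finitely many events $B_\nu(u,v)$ occurs. Let $O_v$ be the open set of strategies which agree with $y_\nu(v)$ up to the last horizon of this test. By Baire's theorem, the set

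$$O=\bigcap_n\ \bigcup_{|v|\ge n}O_v$$

is a dense $G_\delta$.

Let $x\in O$ and $z\ne x$. There are arbitrarily deep nodes $v$ such that $x\in O_v$ and $z$ avoids $v$. Each supplies a horizon $N>|v|$ with $C_N(z)>C_N(x)+1$. Thus $x\in X^w$, and no $z\neq x$ is overtaking optimal. Since $O$ has more than one point, $X^o=\emptyset$. $\square$

Our tests are supported on cubes. Let $\nu_k$ be uniform on $\{i^3:k<i\le3k\}$. For a strategy $z$ witnessing $B_\nu(u,v)$, we write

$$d_i=C_{i^3}(y)+1-C_{i^3}(z).$$

These numbers are non-negative on the support of $\nu$. Their $\nu$-average is at most $\Phi(v)+1-\Phi(u)$.

We shall use two consequences of (2.2). First, if $S\ge-K$ at every node, then

$$C_n(z)+K=\sum_{j<n}\Delta_j(S_j(z)+K)+w_n(S_n(z)+K)\tag{5.1}$$

is a sum of non-negative terms. Second, by Lemma 2.2(ii) and a further summation by parts, almost surely some strategy $x$ through $v$ satisfies

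$$\sup_n\Big(C_n(x)-A_0\sum_{j\le n}j^{-\gamma-2/3}\Big)<\infty.\tag{5.2}$$

**5.2 Lemma.** *If $\gamma<1/3$, the sequence $(\nu_k)$ is separating.*

*Proof.* Fix $u,v$. Put $\mu=1-3\gamma>0$ and $r=k^{\mu/2}$. By Lemmas 2.2(i) and 2.3 and by (5.2), there is a constant $A$ such that, with probability tending to one,

$$\inf S\ge-k^\mu,\qquad\Phi(v)\le Ak^\mu,\qquad\Phi(u)\ge\Phi(v)-r.$$

Suppose these inequalities hold, and let $z$ witness $B_{\nu_k}(u,v)$. The $d_i$ have sum at most $4kr$. Hence

$$d_i\in[0,8r]\quad\text{for at least $k/2$ of the indices } k<i\le2k.\tag{5.3}$$

Also, $\Phi(z)+k^\mu\le(A+2)k^\mu$. By (5.1), some index $2k<i_0\le3k$ therefore satisfies $S_{i_0^3}(z)\le6(A+2)k$.

Condition on the data not below $u$. This fixes $C(u)$ and all the numbers $C_N(y)$. Now let the costs along a path from $u$ have law $Q$. By Lemma 2.4(i), given the costs up to time $(i-1)^3$, the probability that $d_i\in[0,8r]$ is at most a number

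$$\epsilon_k=O\big((rk^{3\gamma}+1)/k\big),$$

which tends to zero. So (5.3) has $Q$-probability at most $2^k\epsilon_k^{k/2}$.

By (2.1), the expected number of nodes which could serve as $z|i_0^3$, summed over $i_0$, is at most

$$k\,e^{6(A+2)k+D|u|}\,2^k\epsilon_k^{k/2}.$$

This tends to zero. $\square$

At $\gamma=1/3$, the $d_i$ are of the same order as the fluctuations of cost between consecutive cubes, and this count no longer suffices. We use instead the one-sided constraint $d_i\ge0$. A path obeying it can be given a few upward bumps, without harming its optimality, in so many ways that the original path must be improbable.

For odd $k$, the *cells* are the $k$ intervals $((i-1)^3,(i+1)^3]$ with $i$ even and $k<i<3k$. They partition $(k^3,27k^3]$. We index each cell by its $i$.

**5.3 Lemma.** *Let $\gamma=1/3$ and $K_1,A_1>0$. There is $p>0$ such that the following holds for all sufficiently large odd $k$.*

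*Let $0\le n_0\le k^3$ and $n\ge27k^3$. For $n_0<j\le n$, let $\lambda_j=w_j\pi_j$, where $\pi_j\in[1/3,1]$ is non-increasing and varies by at most $1/k$ on each cell. Let $f_i$ and $h_j$ be any real numbers. For $\xi=(\xi_j)_{n_0<j\le n}$, put*

$$T=\sum_j\xi_j,\qquad d_i=f_i-\sum_{n_0<j\le i^3}w_j\xi_j,\qquad\mathcal D=\Big\{\xi:\ \sum_{j'=j}^n\lambda_{j'}\xi_{j'}\le h_j,\ \ \forall j\Big\}.$$

*Let $\mathcal A$ consist of those $\xi\in\mathcal D$ for which $T\le A_1k$, every cell has $d_i\ge0$, and at least $k/2$ cells have $d_i\le K_1$. Then*

$$E_Q[e^T;\mathcal A]\le e^{-pk}\big(1+E_Q[e^T;\mathcal D]\big).$$

*Proof.* All constants below depend only on $Q$, $K_1$ and $A_1$.

*Step 1: The bumps.* Let $\xi_j$ and $\tilde\xi_j$ be independent with law $Q$. Put $\chi=E(\tilde\xi_j-\xi_j)^+>0$ and $\tau=(K_1+2)/(3\chi k)$. Using independent coin tosses, define $\xi'$ on cell $i$ as follows.

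- For $j\le i^3$, let $\xi_j'=\max(\xi_j,\tilde\xi_j)$ with probability $\tau$, and $\xi'_j=\xi_j$ otherwise.
- For $j>i^3$, let $\xi'_j=\min(\xi_j,\tilde\xi_j)$ with probability $2\tau$, and $\xi'_j=\xi_j$ otherwise. However, make no further changes once the running sum of $\lambda_j(\xi'_j-\xi_j)$ over the cell is non-positive.

Let $\rho$ be the density of the law of $\xi'$ on the cell with respect to $Q$. Call the cell *good* if:

(a) the sum of $w_j(\xi'_j-\xi_j)$ over its first half lies in $[K_1+1,\,4(K_1+2)]$;

(b) the running sum is non-positive at the end of the cell;

(c) $\rho(\xi')\le\Gamma$, where $\Gamma$ is a constant to be chosen.

The sum of the $w_j$ over the first half lies in $[3k,9k]$. So the sum in (a) has mean in $[K_1+2,\,3(K_1+2)]$ and variance $O(1/k)$. Without the stopping rule, the $\lambda$-weighted decrease in the second half would have $2+o(1)$ times the mean of the $\lambda$-weighted increase in the first. Both have variance $O(1/k)$. Thus (a) and (b) hold with probability $1-o(1)$.

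The maximum and the minimum of two independent $Q$-variables each have a $Q$-density with values in $[0,2]$. Hence, given the past, $\xi'_j$ has a $Q$-density within $2\tau$ of one. This remains true given only the earlier values of $\xi'$. A cell has at most $60k^2$ points, so integrating one coordinate at a time gives

$$E\rho(\xi')=E_Q\rho^2\le(1+4\tau^2)^{60k^2}=O(1).$$

By Markov's inequality, we can therefore make the probability that a cell is not good as small as we wish, by taking $\Gamma$ and $k$ large.

Let $\mathcal G$ be the event that at most $k/4$ cells are not good. The cells are independent, so we may fix $\Gamma$ such that $P(\mathcal G^c)\le e^{-(A_1+1)k}$ for large $k$. Then

$$E[e^T;\mathcal A\setminus\mathcal G]\le e^{-k}.\tag{5.4}$$

*Step 2: The effect of a bump.* In a good cell, let $U\le4(K_1+2)$ be the total $\lambda$-weighted increase. The decreases come after the increases, and their $\lambda$-weighted total lies in $[U,U+2D/k]$. Thus, for any positive non-decreasing sequence $\beta_j$ on the cell,

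$$-(\max\beta-\min\beta)U-\frac{2D}{k}\max\beta\ \le\ \sum_j\beta_j\lambda_j(\xi'_j-\xi_j)\ \le\ 0.$$

Take $\beta_j=1/\pi_j$, and then $\beta_j=1/\lambda_j$. For a constant $\Gamma'$, we get

$$-\Gamma'/k\le\sum_j w_j(\xi'_j-\xi_j)\le0,\qquad\sum_j(\xi'_j-\xi_j)\ge-\Gamma'.\tag{5.5}$$

Moreover, the running sum ends at its minimum. So every tail sum of $\lambda_j(\xi'_j-\xi_j)$ in the cell is non-positive. Replacing $\xi$ by $\xi'$ in a good cell therefore preserves membership in $\mathcal D$.

*Step 3: Counting.* Choose $0<p<1/8$ with $2p\Gamma'<1$ and $8p\Gamma e^{\Gamma'}\le e^{-1}$. Put $r=\lceil pk\rceil$, which is at most $2pk$ for large $k$. For a set $I$ of $r$ cells, let $\xi^I$ equal $\xi'$ on the cells of $I$ and $\xi$ elsewhere. Let $\mathcal D_I$ be the part of $\mathcal D$ on which $d_i<0$ for exactly the cells in $I$. The sets $\mathcal D_I$ are disjoint.

Call a cell *eligible* if it is good and $d_i(\xi)\le K_1$. Suppose $\xi\in\mathcal A$ and all cells in $I$ are eligible. By (5.5), the completed bumps together raise any $d_i$ by an amount in $[0,1)$. By (a), the bump in cell $i$ lowers $d_i$ by at least $K_1+1$. Hence $\xi^I\in\mathcal D_I$. Also, $T(\xi)\le T(\xi^I)+\Gamma'r$.

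By (c) and independence, the law of $\xi^I$, restricted to the event that the cells in $I$ are good, is at most $\Gamma^rQ$. Therefore,

$$E[e^T;\ \mathcal A,\ \text{all cells in }I\text{ eligible}]\le(\Gamma e^{\Gamma'})^rE_Q[e^T;\mathcal D_I].$$

On $\mathcal A\cap\mathcal G$, at least $k/4$ cells are eligible. They give at least $(k/(4r))^r\ge(8p)^{-r}$ choices of $I$. Summing over $I$, we obtain

$$E[e^T;\mathcal A\cap\mathcal G]\le(8p\Gamma e^{\Gamma'})^rE_Q[e^T;\mathcal D]\le e^{-pk}E_Q[e^T;\mathcal D].$$

Together with (5.4), this proves the lemma. $\square$

**5.4 Lemma.** *If $\gamma=1/3$, the tests $\frac1L\sum_{l=L+1}^{2L}\nu_{3^l}$, $L=1,2,\dots$, form a separating sequence.*

*Proof.* Fix $u,v$ and $K\ge1$. By (5.2), there is a constant $A>0$ such that $P(\Phi(v)\le AL)\to1$. By Lemmas 2.2(i) and 2.3, the inequalities

$$\inf S\ge-K,\qquad\Phi(u)\ge\Phi(v)-K,\qquad\Phi(v)\le AL\tag{5.6}$$

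all hold outside an event of probability at most $e^{-K}+2D(|u|+2)/K+o(1)$. Since $K$ is arbitrary, it suffices to show that the probability of $B_\nu(u,v)$ together with (5.6) tends to zero.

Suppose both occur, with witness $z$. Let $L$ be large, and put

$$q=\lfloor\sqrt L\rfloor,\qquad\eta=L^{-1/3},\qquad A'=150A.$$

*Step 1: Choice of a scale.* Let $I_l=(27^l,27^{l+1}]$, which contains the support of $\nu_{3^l}$. Call $l$ *low* if $S_j(z)\le A'3^l$ for some $j\in I_l$.

The intervals with $l>7L/4$ carry at least a quarter of the mass of $\nu$. So (5.1) gives

$$\sum_{0\le l\le7L/4}\ \sum_{j\in I_l}\Delta_j(S_j(z)+K)\le4(\Phi(z)+K)\le5AL.$$

Since $\sum_{j\in I_l}\Delta_j\ge3^{-l-1}$, each $l$ which is not low contributes at least $A'/3$. Hence all but at most $L/10$ of these $l$ are low.

The $\nu$-average of the $d_i$ is at most $K+1$. So their $\nu_{3^l}$-average exceeds $10(K+1)$ for at most $L/10$ values of $l\in(L,2L]$.

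Finally, $\Phi(z|j)$ is non-decreasing in $j$, and its total increase for $j\ge|u|$ is at most $K+1$. Its increase between the times $27^{l-q}$ and $27^{l+3}$ therefore exceeds $\eta$ for at most $(q+3)(K+1)/\eta=o(L)$ values of $l>L$.

Consequently, there is an $l\in(L,3L/2]$ such that, with $k=3^l$ and $K_1=40(K+1)$:

(1) both $l-q$ and $l+1$ are low;

(2) all $k$ cells have $d_i\ge0$, and at least $k/2$ of them have $d_i\le K_1$;

(3) $\Phi(z|j)$ increases by at most $\eta$ between the times $27^{l-q}$ and $27^{l+3}$.

*Step 2: Choice of a segment.* By (1), there is a time $n_0\in I_{l-q}$ at which the node $o=z|n_0$ has $S(o)\le A'k3^{-q}$. This node is a descendant of $u$. There is also a time $n_1\in I_{l+1}$ with $S_{n_1}(z)\le3A'k$.

Let $m=\lceil\sqrt\eta\,k\rceil$. Let $n$ be the first of the times $n_1,n_1+m,n_1+2m,\dots$ at which $S_{n+m}(z)-S_n(z)\ge-1$. Since $S\ge-K$, at most $3A'k+K$ of these times are passed over. Thus $n+m\le27^{l+3}$, and

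$$S_n(z)-S(o)\le3A'k+K\le4A'k.\tag{5.7}$$

On $(n_0,n+m]$, we have $\pi_j\ge1/3$ and $D\lambda_j\le\eta$. On $(n,n+m]$, the weights $\lambda_j$ lie in $[1/(81k),1/k]$ and vary by $O(k^{-2})$. Hence

$$\sum_{n<j\le n+m}\lambda_j\xi(z|j)\ge-O(1/k)\ge-\eta.\tag{5.8}$$

*Step 3: The probability of such a segment.* Fix $l$, $o$ and $n$, and condition on the data not below $o$. This fixes $S(o)$ and the numbers $f_i=C_{i^3}(y)+1-C(o)$.

Consider a fixed path $o=o_{n_0},\dots,o_{n+m}$, with costs $\xi_j=\xi(o_j)$. For any node $v'$, let

$$V(v')=\Phi(v')-\sum_{j\le|v'|}\lambda_j\xi(v'|j),$$

which depends only on the data below $v'$. For $n_0<j\le n$, let $V_j$ be the least value of $V$ at a sibling of $o_j$, and put

$$h_j=V_j-V(o_{n+m})+3\eta.$$

The $h_j$ are independent of the costs along the path. With these data and $A_1=4A'$, define $T$, $\mathcal D$ and $\mathcal A$ as in Lemma 5.3. Its hypothesis on $\pi$ holds, since $\pi$ varies by $1/(2kL)$ on each cell.

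Suppose $z$ follows this path. By (3), $\Phi(o_{n+m})\le\Phi(o)+\eta\le\Phi(v')+\eta$ for every sibling $v'$ of $o_j$. Hence

$$\sum_{j'=j}^{n+m}\lambda_{j'}\xi_{j'}+V(o_{n+m})\le V_j+D\lambda_j+\eta\le V_j+2\eta.$$

By (5.8), $(\xi_j)_{n_0<j\le n}$ lies in $\mathcal D$. By (2) and (5.7), it lies in $\mathcal A$.

We next bound the probability of $\mathcal D$. Choose $g>0$ with $p_0=P(\xi\le-g)>0$. The event that $\xi_j\le-g$ for all $n<j\le n+m$ has probability $p_0^m$ and is independent of $\mathcal D$. On it, these last $m$ steps have $\lambda$-weighted cost at most $-g\sqrt\eta/81$, which is less than $-5\eta$ for large $L$. If $\mathcal D$ also occurs, then

$$\sum_{j'=j}^{n+m}\lambda_{j'}\xi_{j'}+V(o_{n+m})\le V_j-2\eta<V_j-D\lambda_j,\qquad n_0<j\le n.$$

In that case, every strategy through $o$ which attains $\Phi(o)$ passes through $o_n$. At most one descendant of $o$ at depth $n$ has this property. By symmetry,

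$$b^{n-n_0}P(\mathcal D)\le p_0^{-m}.$$

Now apply (2.1) and Lemma 5.3 given the $h_j$, and take expectations. The conditional probability that some path from $o$ to depth $n+m$ satisfies its event $\mathcal A$ is at most

$$b^{n+m-n_0}P(\mathcal A)\le b^me^{-pk}(1+p_0^{-m}).$$

*Step 4: Summation.* For a given $l$, there are at most $27^3k^3$ choices of $n$. By (2.1), the expected number of nodes $o$ with depth in $I_{l-q}$ and $S(o)\le A'k3^{-q}$ is at most $k^3\exp(A'k3^{-q})$.

As $L\to\infty$, both $m/k$ and $3^{-q}$ tend to zero, uniformly in $l$, while $p$ stays fixed. So the total probability for this $l$ is at most $e^{-pk/2}$ when $L$ is large. Finally, $\sum_{l>L}\exp(-p3^l/2)\to0$. $\square$

We can now state the complete result.

**5.5 Theorem.** *Consider the random tree problem with $b\ge2$ decisions, bounded non-negative cost vectors which are independent and identically distributed and satisfy (A), and discount weights $j^{-\gamma}$, $0\le\gamma\le1$. The following hold almost surely.*

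*(i) If $\gamma>1/3$, then $X^o=X^w\ne\emptyset$. Every $x\in X^o$ satisfies $C_N(x)-C_N^*\to0$, and every limit point of the finite horizon optima lies in $X^o$.*

*(ii) If $\gamma>1/3$ and the costs are atomless, then $X^o$ is a single point, to which every sequence of finite horizon optima converges.*

*(iii) If $\gamma\le1/3$, then $X^o=\emptyset$, and $X^w$ contains a dense $G_\delta$ subset of $X$.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.1 and 4.2. Part (iii) follows from Lemma 5.1, together with Lemma 5.2 for $\gamma<1/3$ and Lemma 5.4 for $\gamma=1/3$. $\square$
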